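\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The Algebraic Complexity of Maximum Likelihood Estimation for Normal Data with Missing Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\maketitle

\begin{abstract}
Ho\c{s}ten and Sullivant found by a computer calculation that the score equations for bivariate normal missing data have nine complex solutions. We determine the number of solutions for any number of normal covariates and any number of pairwise disjoint missing blocks, of arbitrary sizes. The answer is an explicit finite sum, and it is always congruent to $1$ modulo $4$. For two blocks it reduces to a signed count of involutions. For trivariate data with at most one covariate missing from each case, there are $293$ solutions.
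\end{abstract}

\section{Introduction}

Covariates often go missing in blocks. A patient who skips a visit loses all the measurements of that visit, and a survey that is split into several forms omits a different group of questions from each. When the data is missing at random, likelihood inference may ignore the censoring mechanism \cite{LR}. The likelihood that remains can still have many critical points, and this paper counts them.

Let $(X_1,\ldots,X_d)\sim\mathcal{N}(\mu,\Sigma)$. Suppose that there are $N_0$ complete cases and, for $a=1,\ldots,k$, that there are $N_a$ cases which lack exactly the covariates in a set $M_a\subset[d]$. The log-likelihood function is
$$\ell(\mu,\Sigma)=\sum_{a=0}^k\sum_{j=1}^{N_a}\log f_a(y_{aj}\,|\,\mu,\Sigma),$$
where $f_a$ is the marginal density of the covariates observed in pattern $a$. The \emph{ML-degree} \cite{CHKS} is the number of complex critical points of $\ell$ for generic sample sizes and data. When the blocks $M_a$ are pairwise disjoint, of sizes $p_a$, we denote it by $ML(d;p_1,\ldots,p_k)$.

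For nested patterns the likelihood factors into regressions \cite{And}, and the ML-degree is one. Ho\c{s}ten and Sullivant \cite[Theorem 2.1]{HS} treated the first pattern that is not nested, and obtained $ML(2;1,1)=9$ from a Gr\"obner basis computation. They also gave a formula for bivariate multinomial data, whose asymptotics were found in \cite{KLM}. For normal data we know of no published ML-degree of a non-nested pattern beyond their value nine. Gaussian ML-degrees for fully observed data have been studied through Euler characteristics \cite{DGS} and complete quadrics \cite{MMMSV}, and we use both tools. The new difficulty is that every incomplete pattern gives the log-likelihood a pole inside the space of invertible covariance matrices.

The paper is organized as follows. In Section \ref{sec:normal} we replace each pole by a function with values $0,\pm1$, and express the ML-degree as an Euler characteristic weighted by these functions. In Section \ref{sec:blocks} we evaluate it. The result is our main theorem, Theorem \ref{thm:main}, a formula for $ML(d;p_1,\ldots,p_k)$ for all $d$, $k$ and $p_a$. In Section \ref{sec:few} we give a simpler formula for two incomplete patterns, which may also overlap, and we prove that
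$$ML(d;1,1,1)=16d^3-24d^2+28d-7.$$
We do not treat three or more overlapping blocks. None of the proofs uses a computer.

\section{Multivariate Normal Random Variables}\label{sec:normal}

We absorb the mean by treating the constant $1$ as a covariate $X_0$ that is always observed. Put $n=d+1$ and $D=\binom{n+1}{2}$. Let $V=V_0=\cc^n$ be the span of $X_0,\ldots,X_d$, and let $V_a$ be the span of those observed in pattern $a$. Let $\X\subset\Sym^2V$ be the set of invertible symmetric matrices $K$. Then $K$ is a bilinear form on $V^*$ and $\Theta=K^{-1}$ is a form on $V$. Write $\Theta_a$ for the restriction of $\Theta$ to $V_a$, and $K_a=\Theta_a^{-1}\in\Sym^2V_a\subset\Sym^2V$. Given symmetric forms $S_a$ on $V_a$, set
$$\ell_a=N_a\log\det K_a-\tr(S_aK_a).$$
The critical equations of $\ell_0+\cdots+\ell_k$ are
\begin{equation}\label{eq:score}
A_0+\cdots+A_k=0,\qquad A_a=(N_aK_a-K_aS_aK_a)\,\Theta\in\mathrm{End}(V).
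\end{equation}
The operator $A_a$ is self-adjoint for $\Theta$ and has image in $V_a$. Its restriction to $V_a$ is $N_a-K_aS_a$, which is self-adjoint for $S_a$.

Since the blocks are disjoint, the annihilators of $V_1,\ldots,V_k$ are linearly independent. Such tuples of subspaces form a dense orbit of $G=GL(V)$. So we may assume that the pairs $(V_a,S_a)$, $a\geq1$, are independent generic $G$-translates of fixed pairs. This is our only use of disjointness. It lets us apply Kleiman's theorem \cite{Kle}: in a homogeneous space, fiber products of generic translates have the expected dimension, and generic translates of smooth subvarieties are transversal.

For a constructible function $\alpha$ on $\X$ that is invariant under scaling, and for generic $S_0$, define
$$\E(\alpha)=(-1)^{D-1}\int_{\pp\X\setminus\{\tr(S_0K)=0\}}\alpha\,d\chi ,$$
where $\int\alpha\,d\chi=\sum_j j\,\chi(\alpha^{-1}(j))$. If $\ker\Theta_a$ has dimension $r\geq0$, put
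$$\varphi_a(K)=\begin{cases}(-1)^{\binom{r+1}{2}}&\text{if $S_a$ is nondegenerate on $\ker\Theta_a$,}\\ 0&\text{otherwise.}\end{cases}$$

\begin{thm}\label{thm:euler}
For generic data, $ML(d;p_1,\ldots,p_k)=\E(\varphi_1\cdots\varphi_k)$.
\end{thm}

The idea is to give the incomplete cases a weight $\epsilon$ and follow the critical points as $\epsilon\to0$. First we check that weights do not change the count.

\begin{lemma}\label{lem:weights}
For generic $S_0,\ldots,S_k$ and all positive real $N_0,\ldots,N_k$, the system (\ref{eq:score}) has $ML(d;p_1,\ldots,p_k)$ solutions, counted with multiplicity.
\end{lemma}

\begin{proof}
We use the residue argument of \cite{CHKS}. The points $[K_0:\cdots:K_k]$ form a smooth variety $Y\subset\pp(\bigoplus\Sym^2V_a)$, closed in the complement of $\prod\det K_a=0$. Let $f=\sum\tr(S_aK_a)$ and $\nu=\sum N_a\dim V_a$. Solving for the scale of $K$ identifies the critical scheme with the zero scheme of
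$$\omega=\sum N_a\,d\log\det K_a-\nu\,d\log f$$
on the affine variety $Y\setminus\{f=0\}$. Take a normal crossing compactification of $Y$ that maps to the projective space. For generic $S_a$, the boundary together with $\{f=0\}$ still has normal crossings. The residue of $\omega$ is $-\nu$ along $f=0$. Along each boundary component it is $\sum N_a\,\mathrm{ord}(\det K_a)>0$. So the logarithmic form $\omega$ has no zeros on these divisors. Its zero scheme is complete and affine, hence finite, and its length is a Chern number independent of the $N_a$.

For actual data, take $S_a=\sum_j(1,y_{aj})^t(1,y_{aj})$, so that $(S_a)_{00}=N_a$. Since $\Theta(X_0,A_aX_0)=N_a\Theta_{00}-(S_a)_{00}$, every solution has $\Theta_{00}=1$. Where $\theta=\Theta_{00}\neq0$ we may write $\Theta=\theta(1,\mu)^t(1,\mu)+(0\oplus\Sigma)$. Up to a constant,
$$\textstyle\sum\ell_a=2\ell(\mu,\Sigma)-(\sum N_a)(\log\theta+1/\theta).$$
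Thus $\ell$ and $\sum\ell_a$ have the same critical scheme. Finally, (\ref{eq:score}) can be solved for the statistics of the complete cases. So the variety of all pairs of data and critical point is smooth, and the critical points of $\ell$ are simple for generic data.
\end{proof}

We recall some facts about characteristic cycles. For a closed equidimensional subvariety $Z$ of a smooth variety, let $e_Z=(-1)^{\mathrm{codim}\,Z}Eu_Z$, where $Eu_Z$ is the local Euler obstruction. It equals $1$ at smooth points of $Z$. The map $CC$ that sends $e_Z$ to the conormal variety of $Z$ extends to an isomorphism from constructible functions to conic Lagrangian cycles. If $Z_1,\ldots,Z_k$ have transversal Whitney stratifications, then $\prod e_{Z_a}=e_{\cap Z_a}$. We need three further results.

\begin{enumerate}
\item For a regular function $g$, the graph of $s\,d\log g$ tends to $CC(1_{g\neq0})$ as $s\to0$ \cite{Gin}.
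\item For an algebraic family of constructible functions $\alpha_\delta$, the cycle $CC(\alpha_\delta)$ tends to $CC(\alpha)$ as $\delta\to0$. Here $\alpha(x)$ is the integral of $\alpha_\delta$ over a small closed ball around $x$, with $\delta\neq0$ much smaller than the radius \cite{Sab}.
\item On the smooth locus of a closed affine variety $W$, a generic linear function has $(-1)^{\dim W}\int_{W\setminus H}Eu_W\,d\chi$ critical points, where $H$ is a generic affine hyperplane \cite{STV}.
\end{enumerate}

Let $Z\subset\X$ be a closed cone. As in \cite{DGS}, apply the third result to $W=Z\cap\{\det K=1\}$, an unramified $n$-fold cover of $\pp Z$. Since $0\notin W$, a generic hyperplane through $0$ is transversal to the strata of the projective closure of $W$, and can serve as $H$. Dividing by $n$ gives
\begin{equation}\label{eq:crit}
\E(e_Z)=\#\{\text{critical points of $\ell_0$ on the smooth locus of $Z$}\}.
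\end{equation}

A covector on a smooth $G$-variety defines a linear form on the Lie algebra of $G$. By the trace pairing this is an endomorphism of $V$, called its \emph{moment}. A conic constructible set of covectors is \emph{isotropic} if the Liouville form vanishes on it. Such a set lies in the union of the conormal bundles of a stratification. Statements like the next one are known in representation theory; compare \cite{AGM}.

\begin{lemma}\label{lem:iso}
Let $Y$ be a smooth $G$-variety with finitely many Borel orbits, and let $H\subset G$ have finitely many orbits on the flag variety $Fl$. The covectors on $Y$ whose moment is nilpotent and orthogonal to the Lie algebra of $H$ form an isotropic set.
\end{lemma}

\begin{proof}
Every nilpotent endomorphism is the moment of a covector on $Fl$. So each covector $\xi$ in our set has a partner $\eta\in T^*Fl$ with the opposite moment. The pair $(\xi,\eta)$ is conormal to one of the finitely many $G$-orbits on $Y\times Fl$, and $\eta$ is conormal to an $H$-orbit. On the variety of such pairs, the Liouville forms of $Y\times Fl$ and of $Fl$ therefore both vanish. Their difference is the Liouville form of $Y$.
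\end{proof}

\begin{lemma}\label{lem:limit}
As $\epsilon\to0$, the graph of $\epsilon\,d\ell_a$ tends to the cycle $CC(\varphi_a)$ in $T^*\X$.
\end{lemma}

\begin{proof}
Both functions are pulled back along the submersion $K\mapsto Z=\Theta_a$, so we work on $Y=\Sym^2V_a^*$. Write $S=S_a$. Let $\mathcal L\subset T^*Y\times\cc^3$ be the closure of the set of $(Z,\xi,\delta,u,v)$ with
$$\xi=(Z+\delta S)^{-1}(uZ+vS)Z^{-1}.$$
On $\mathcal L$ we have $(Z+\delta S)\xi Z=uZ+vS$, and $S\xi Z$ is symmetric. Over the origin of $\cc^3$, the moment $\xi Z$ thus has square zero and is self-adjoint for $S$. By Lemma \ref{lem:iso} for $O(S)\subset GL(V_a)$, this fiber has dimension at most $\dim Y$. The variety $\mathcal L$ is a cone for the weights $(1,1,1,2,3)$, so all fibers have dimension $\dim Y$. Hence they form a continuous family of cycles over $\cc^3$.

For $\epsilon\neq0$, the equations force $Z$ to be invertible over $(0,-\epsilon N_a,\epsilon)$, and the fiber is the graph of $\epsilon\,d\ell_a$. Similarly, for $s\delta\neq0$ the fiber over $(\delta,2s,s\delta)$ is the graph of $s\,d\log g_\delta$, where $g_\delta=\det Z\det(Z+\delta S)$. Let $s\to0$ and then $\delta\to0$. The limit we want is $CC(\alpha)$, where $\alpha(Z_0)$ is the Euler characteristic of $\{g_\delta\neq0\}$ in a small ball around $Z_0$.

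Let $\ker Z_0$ have dimension $r$, and let $S$ have rank $m$ on it. Choose a complement, and let $Z'$ be the $r\times r$ Schur complement of $Z$. The Schur complement of $Z+\delta S$ is $Z'+\delta S'$. Here $S'$ is holomorphic in $\delta$ and in the other two blocks of $Z$, and equals $S|_{\ker Z_0}$ at the base point. After a congruence depending holomorphically on these variables, $S'=I_m\oplus S''$ with $S''=0$ at the base point. Since $S$ is nondegenerate, it pairs the radical of $S|_{\ker Z_0}$ injectively with the complement. So the entries of $S''$ have independent differentials in the off-diagonal block of $Z$, and $(Z',S'')$ is part of a coordinate system.

We are left with the set $\det Z'\det(Z'+\delta(I_m\oplus S''))\neq0$ in a ball. If $m<r$, the circle that scales the last $r-m$ rows and columns acts on it without fixed points, and $\alpha(Z_0)=0$. If $m=r$, a maximal torus of the compact group $SO(r)$ acts. The fixed points are diagonal matrices with $\lceil r/2\rceil$ independent entries, each different from $0$ and $-\delta$. So $\alpha(Z_0)=(-1)^{\lceil r/2\rceil}=(-1)^{\binom{r+1}{2}}$.
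\end{proof}

To see that no critical point is lost in the limit, we use the variety $\Q$ of complete quadrics \cite{DP,Bri}. It is a smooth normal crossing compactification of $\pp\X$ with finitely many Borel orbits, and it maps to $\pp(\Sym^2V)$. A point of $\Q$ is a partial flag in $V$ with a nondegenerate quadric on each graded piece. If the point maps to $[K]$, the first subspace of the flag is the image of $K$. Taking moments embeds the logarithmic cotangent bundle $\Omega$ of $\Q$ in the trivial bundle with fiber $\mathrm{End}(V)$. The fiber of $\Omega$ consists of the traceless operators that preserve the flag and are self-adjoint on each piece. Those that are traceless on each piece form the cotangent space of the $G$-orbit. In particular, nilpotent elements of $\Omega$ are covectors on the orbit.

\begin{lemma}\label{lem:compact}
Fix generic data. Along any sequence of critical points $K$ of $\ell_0+\epsilon(\ell_1+\cdots+\ell_k)$ with $\epsilon\to0^+$, the tuple $(K,\epsilon A_1,\ldots,\epsilon A_k)$ has a subsequence that converges in $\X\times\mathrm{End}(V)^k$.
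\end{lemma}

\begin{proof}
Suppose not, and let $\rho$ be the largest norm among $A_0,\epsilon A_1,\ldots,\epsilon A_k$. Along a subsequence, either $\|K\|\to\infty$, or $K$ has a singular limit, or $K$ has an invertible limit and $\rho\to\infty$. Since $A_0=N_0-KS_0$, the ratio $(1+\|K\|)/\rho$ is bounded in each case. We may assume that $[K]\to x\in\Q$, $A_0/\rho\to\xi_0$ and $\epsilon A_a/\rho\to\xi_a$. The operators $\xi_0,\ldots,\xi_k$ have sum zero and are not all zero. As limits of self-adjoint operators, they preserve the flag of $x$ and are self-adjoint on its pieces.

Let $a\geq1$ and extend $S_a$ to a form $\tilde S_a$ on $V$. On $V_a$ we have
$$A_aK\tilde S_a=N_aA_a-A_a^2 .$$
Multiplying by $(\epsilon/\rho)^2$ and passing to the limit gives $\xi_a^2=0$ on $V_a$. The image of $\xi_a$ lies in $V_a$, so $\xi_a$ is nilpotent. It is therefore a covector on the orbit $O=Gx$. Its restriction to $V_a$ is self-adjoint for $S_a$, so $\xi_a$ is orthogonal to the Lie algebra of the stabilizer of $(V_a,S_a)$. This stabilizer has finitely many orbits on $Fl$, because $O(S_a)$ has finitely many orbits on flags in $V_a$. By Lemma \ref{lem:iso}, $\xi_a$ is conormal to a stratum of a stratification of $O$ that moves with $(V_a,S_a)$.

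Now $\xi_0=-\sum_{a\geq1}\xi_a$ is traceless on each piece of the flag. If $K$ has a singular limit $\bar K$, then $\xi_0=c(N_0-\bar KS_0)$ acts on $V/\mathrm{im}\,\bar K$ by the scalar $cN_0$, so $\xi_0=0$. If $K$ has an invertible limit, then again $\xi_0=0$. If $\|K\|\to\infty$, then $\xi_0$ is a multiple of $\bar KS_0$, where $x$ maps to $[\bar K]$. Unless it is zero, $x$ lies on the divisor $\tr(S_0K)=0$ of $O$, and $\xi_0$ is conormal to this divisor.

By the theorems of Kleiman and Bertini, these strata and this divisor are transversal in each of the finitely many orbits $O$. So conormal vectors with sum zero all vanish, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
Let $W\subset(T^*\X)^k$ be the smooth variety of tuples of covectors at a common point with sum $-d\ell_0$. By Lemma \ref{lem:weights}, for small $\epsilon>0$ the ML-degree is the intersection number of $W$ with the product of the graphs of the $\epsilon\,d\ell_a$. By Lemma \ref{lem:limit}, this product tends to $\prod CC(\varphi_a)$.

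Expand each $\varphi_a$ in the functions $e_Z$, and choose one cone $Z_a$ from each expansion. By Kleiman's theorem, the fiber product over $\X$ of their conormal varieties is smooth of dimension $D$ above the common smooth points of the $Z_a$. It has smaller dimension elsewhere. The equation of $W$ expresses $S_0$ as a regular function on this fiber product. For generic $S_0$, the intersection with $W$ is thus finite and transversal. It consists of the critical points of $\ell_0$ on the smooth locus of $\bigcap Z_a$, and by (\ref{eq:crit}) it has $\E(\prod e_{Z_a})$ points.

So $W$ meets the limit cycle properly, with intersection number $\E(\prod\varphi_a)$. By Lemma \ref{lem:compact} no intersection point escapes as $\epsilon\to0$. Conservation of number finishes the proof.
\end{proof}

\section{Disjoint Blocks of Missing Covariates}\label{sec:blocks}

We need some notation to state the formula. Let $s_i$ be the transposition $(i,i+1)$. On the vector space with a basis element $[z]$ for each involution $z$ of $[n]$, including the identity, define operators
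$$T_i[z]=\begin{cases}2[zs_i]-[z]&\text{if $z$ fixes $i$ and $i+1$,}\\ [s_izs_i]&\text{otherwise.}\end{cases}$$
These are a form of the Hecke operators of Lusztig and Vogan \cite{LV} at $q=1$. Functions on involutions are extended linearly to this space. The function attached to a block of size $p$ is the sign
$$\sigma_p(z)=\prod_{i\leq p<z(i)}(-1)^{z(i)-p}.$$

Let $x_1,\ldots,x_n$ be indeterminates. For a permutation $w$ of $[n]$, write $y_i=x_{w(i)}$ and $t_i=y_i-y_{i+1}$. Define operators $R_w$ by
$$R_{\mathrm{id}}=1,\qquad R_w=R_{ws_i}\,\frac{1-t_iT_i}{1-t_i},$$
where $i$ is the first index with $w(i)>w(i+1)$. Call a pair $(w,I)$ \emph{admissible} if $I\subset[n-1]$ contains no two consecutive integers and $w(i)<w(i+1)$ for all $i\in I$. The set $I$ cuts $[n]$ into intervals, namely the pairs $\{i,i+1\}$ with $i\in I$ and the remaining singletons. Number them $1,\ldots,b$ from left to right. Let $\kappa_j$ be $2y_i$ if interval $j$ is $\{i\}$, and $y_i+y_{i+1}$ if it is $\{i,i+1\}$. Finally, put $z_J=\prod_{i\in J}s_i$ and
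$$v_{w,I}=\prod_{i\in I}\frac1{1+t_i}\ \sum_{J\subset I}\Big(\prod_{i\in J}t_i\Big)[z_J].$$

\begin{thm}\label{thm:main}
Let $n=d+1$. The rational function
\begin{equation}\label{eq:main}
(-1)^{\binom{n+1}{2}-1}\sum_{(w,I)}\ \prod_{i<j}\frac{1+y_j-y_i}{y_j-y_i}\ \prod_{i\in I}\frac{1+t_i}{t_i}\cdot\frac{\prod_{a=1}^k\sigma_{p_a}(R_wv_{w,I})}{(1-\kappa_1)\prod_{j=1}^{b-1}(\kappa_{j+1}-\kappa_j)},
\end{equation}
where the sum is over admissible pairs, is regular at $x=0$. Its value there is $ML(d;p_1,\ldots,p_k)$. This number is congruent to $1$ modulo $4$. If the $S_a$ are positive definite, at least one of the critical points is real and maximizes the likelihood over positive definite $\Sigma$.
\end{thm}

If the mean is known, the covariate $X_0$ is not needed and the same proof applies with $n=d$. For example, let $n=2$, $p_1=p_2=1$ and $x_1=-x_2=t/2$. There are three admissible pairs, and (\ref{eq:main}) becomes
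$$\frac{1}{2t^2}\left[1+\Big(\frac{1-3t}{1+t}\Big)^2-2(1-t^2)\Big(\frac{1-t}{1+t}\Big)^2\right]=5+O(t).$$
So the bivariate problem with known mean has ML-degree five.

The proof has three steps. We replace each $\varphi_a$ by a function invariant under a Borel subgroup, show that the Chern classes of such functions multiply on $\Q$, and compute these classes at the torus fixed points.

For $K\in\X$ and a complete flag $F$ in $V^*$, there is a basis adapted to $F$ in which $K$ is the permutation matrix of an involution $z=z(K,F)$; see \cite{RS}. The involution is determined by
$$\mathrm{rank}\,K|_{F_i\times F_j}=\#\{l\leq i\ |\ z(l)\leq j\}.$$
For a function $f$ on involutions, put $f^F(K)=f(z(K,F))$. We extend $f^F$ by zero to the boundary of any compactification.

\begin{lemma}\label{lem:line}
Let $F'$ range over the projective line of flags that agree with $F$ except possibly in dimension $i$. Then $\int f^{F'}(K)\,d\chi(F')=(f+f\circ T_i)^F(K)$.
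\end{lemma}

\begin{proof}
Use an adapted basis $e_1,\ldots,e_n$, so that $F'$ is a point of $\pp\langle e_i,e_{i+1}\rangle$. Suppose that $z$ preserves $\{i,i+1\}$. Then the involution of $F'$ exchanges $i$ and $i+1$ at the two isotropic points. It fixes them on the remaining $\cc^*$, which has Euler characteristic zero. For any other $z$, the line is the union of a point and an affine line, on which the involutions are $z$ and $s_izs_i$ in some order.
\end{proof}

Let $c_*$ be the Chern--Schwartz--MacPherson class. It is linear, commutes with proper pushforward, and sends the function $1$ on a smooth variety $Y$ to $c(TY)$. For functions with transversal Whitney stratifications on $Y$, we have \cite[Theorem 1.2]{Sch}
\begin{equation}\label{eq:sch}
c_*(\alpha\beta)=c_*(\alpha)\,c_*(\beta)/c(TY).
\end{equation}

\begin{lemma}\label{lem:borel}
For generic flags $F^1,\ldots,F^k$ we have $ML(d;p_1,\ldots,p_k)=\E\big(\prod_a\sigma_{p_a}^{F^a}\big)$.
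\end{lemma}

\begin{proof}
Consider two functions on the Grassmannian $Gr(r,V_a)$. Let $\gamma$ be the indicator of the subspaces on which $S_a$ is nondegenerate. Let $\gamma'$ equal $(-1)^c$ on each Schubert cell of codimension $c$ for some flag in $V_a$. We claim that both have integral $(-1)^l$ over a generic translate of a Schubert cell of dimension $l$.

For $\gamma'$, the two flags are opposite and are fixed by a common maximal torus. The cell has a single fixed point, which lies in an opposite cell of codimension $l$. For $\gamma$, lift the cell isomorphically to a cell of the flag variety, with reduced word $i_1,\ldots,i_l$. By Lemma \ref{lem:line} for the form $S_a$, the integral is $f(T_{i_l}\cdots T_{i_1}[\mathrm{id}])$, where $f$ is the indicator of the involutions that preserve $[r]$. In the wiring diagram of the word, every crossing is between a strand that ends in $[r]$ and one that does not. A $2$-cycle created at a crossing follows these two strands to the end, so $f$ kills the term. The only remaining term is $(-1)^l[\mathrm{id}]$. This proves the claim.

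The classes $c_*$ of the cells are a basis of homology, so (\ref{eq:sch}) gives $c_*(\gamma)=c_*(\gamma')$. Hence generic translates of $\gamma$ and $\gamma'$ have the same integral against any given constructible function. Now compute $\E(\prod\varphi_a)$ by first integrating along the fibers of $K\mapsto\ker\Theta_a$, with $S_0$, $V_a$ and the other factors fixed. It follows that we may replace $\gamma$ by $\gamma'$ in the definition of $\varphi_a$, for one $a$ at a time.

Write the flag of $V_a$ as $(F_j^\perp)_{j\geq p}$, where $p=p_a$ and $F_p=V_a^\perp$. In a basis adapted to $K$ and $F$, the space $\ker\Theta_a=V_a\cap KF_p$ is spanned by the dual vectors $e^*_{z(i)}$ with $i\leq p<z(i)$. Its cell has codimension $\sum(z(i)-p)-\binom{r+1}2$. So the new function is $\sigma_p^F$.
\end{proof}

For a constructible function $\alpha$ on $\pp\X$, put $\bar c(\alpha)=c_*(\alpha)/c(\Omega^\vee)\in H^*(\Q)$. Multiplicative classes of this kind were studied by Esterov \cite{Est}, who constructed them for tori. Equation (\ref{eq:sch}) is not enough here, since $\Q$ is not homogeneous.

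\begin{lemma}\label{lem:product}
If $\alpha_1,\ldots,\alpha_k$ are generic translates of Borel invariant functions on $\pp\X$, then $\bar c(\alpha_1\cdots\alpha_k)=\bar c(\alpha_1)\cdots\bar c(\alpha_k)$.
\end{lemma}

\begin{proof}
By the \emph{Segre class} of a conic cycle in a vector bundle we mean its equivariant class for fiberwise scaling, divided by the equivariant Euler class of the bundle. It is multiplicative for fiber products of the expected dimension. It is preserved by pushforward along a bundle map that is finite on the cycle. By \cite[Theorem 1.1 and (8)]{MRWW}, the Segre class of the closure of $CC(\alpha)$ in $\Omega$ is $\bar c(\alpha)$, up to homogenization and the sign $(-1)^j$ in codimension $j$.

By linearity we may take $\alpha_a=e_{Z_a}$, where $Z_a$ is a translate of a Borel orbit closure. Let $C_a\subset\Omega$ be the closure of its conormal variety. The moments of points of $C_a$ are orthogonal to a Borel subalgebra, hence nilpotent. By Lemma \ref{lem:iso}, the part of $C_a$ over an orbit $O\subset\Q$ is an isotropic subset of $T^*O$.

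Let $C$ be the fiber product of the $C_a$ over $\Q$. By Kleiman's theorem, its part over $O$ has dimension at most $\dim O$, and a tuple in $C$ with sum zero is zero. Every component of $C$ has dimension at least $\dim\Q$. So $C$ has the expected dimension, and no component lies over the boundary. By the same dimension count, no component lies over the singular locus of a $Z_a$. Thus $C$ is generically reduced, and addition maps it finitely and birationally onto the closure of the conormal variety of $\bigcap Z_a$. Taking Segre classes proves the lemma.
\end{proof}

Let the diagonal torus act with weight $x_i+x_j$ on the entry $K_{ij}$, and let $c_*$ now be the equivariant class \cite{Ohm}. Let $F_w$ be the coordinate flag with ordered basis $e_{w(1)},\ldots,e_{w(n)}$. The following recursion is the analogue of the one of Aluffi and Mihalcea for Schubert cells \cite{AM}.

\begin{lemma}\label{lem:rec}
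On $\X$ or $\Q$, for all $w$ and $i$,
$$(1-t_i)\,c_*(f^{F_{ws_i}})=c_*(f^{F_w})-t_i\,c_*((f\circ T_i)^{F_w}).$$
\end{lemma}

\begin{proof}
The line of flags through $F_w$ and $F_{ws_i}$ has tangent weights $t_i$ and $-t_i$ at these two points. Over each of its two standard charts, a root subgroup trivializes the function $(K,F)\mapsto f^F(K)$ equivariantly. Push its class forward along the line. By Lemma \ref{lem:line} and localization,
$$c_*((f+f\circ T_i)^{F_w})=\frac{1+t_i}{t_i}\,c_*(f^{F_w})-\frac{1-t_i}{t_i}\,c_*(f^{F_{ws_i}}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h$ be the hyperplane class pulled back from $\pp(\Sym^2V)$. By (\ref{eq:sch}), removing a generic divisor in this class divides $c_*$ by $1+h$. Translation by $G$ does not change a cohomology class. So Lemmas \ref{lem:borel} and \ref{lem:product} give
\begin{equation}\label{eq:int}
ML(d;p_1,\ldots,p_k)=(-1)^{D-1}\int_\Q\frac{c(\Omega^\vee)}{1+h}\prod_{a=1}^k\bar c(\sigma_{p_a}^{F_{\mathrm{id}}}).
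\end{equation}
The equivariant version of this integral is a power series in $x$ with constant term (\ref{eq:int}). We compute it by localization.

A nondegenerate quadric fixed by the torus is a monomial, so it has one or two variables. The fixed points of $\Q$ thus correspond to the admissible pairs $(w,I)$. With rows and columns ordered by $w$, a chart at such a point is given by
\begin{equation}\label{eq:chart}
K=U^t\,\mathrm{diag}(c_1B_1,\ldots,c_bB_b)\,U.
\end{equation}
Here $U$ is block upper unitriangular, $B_j=(1)$ for a singleton, and $B_j=\left(\begin{smallmatrix}u_i&1\\1&u_i'\end{smallmatrix}\right)$ for a pair $\{i,i+1\}$. The coordinates are the free entries $U_{ij}$, of weight $y_j-y_i$, the entries $u_i$ and $u_i'$, of weights $t_i$ and $-t_i$, and the ratios $c_{j+1}/c_j$, of weight $\kappa_{j+1}-\kappa_j$. The ratios define the boundary, and $h$ restricts to $-\kappa_1$. This accounts for all factors of (\ref{eq:main}) that do not involve the $p_a$.

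In this chart $z(K,F_w)=z_J$, where $J=\{i\in I\ |\ u_i=0\}$. A coordinate of weight $t$ contributes to $c_*$ the factor $t$ if it is required to vanish, $1$ if it is required not to vanish, and $1+t$ if it is free. So $\bar c(f^{F_w})$ restricts to $f(v_{w,I})$ for every $f$. Repeated use of Lemma \ref{lem:rec} shows that $\bar c(f^{F_{\mathrm{id}}})$ restricts to $f(R_wv_{w,I})$. This proves the formula.

Odd integers $\sigma_a$ satisfy $\prod\sigma_a\equiv1+\sum(\sigma_a-1)$ modulo $4$. The ML-degree is one for $k\leq1$, since the patterns are then nested. The congruence now follows from Lemma \ref{lem:borel}. Finally, for positive definite $S_a$, each $\ell_a$ is bounded above on the positive definite cone, and $\ell_0$ tends to $-\infty$ at its boundary and at infinity. So the maximum is attained.
\end{proof}

\section{Two or Three Incomplete Patterns}\label{sec:few}

The case $k=2$ is the problem of \cite{HS} with each of the two covariates replaced by a vector, and with any number of further covariates that are always observed. Here the indeterminates can be removed from the formula.

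For an involution $z$ of $[2n]$, let $\bar z(i)=2n+1-z(2n+1-i)$. Put $\Phi_{p,q}(z)=\sigma_p(z|_{[n]})\,\sigma_q(\bar z|_{[n]})$ if $z$ preserves $[n]$, and $\Phi_{p,q}(z)=0$ otherwise. For $1\leq j<n$ let
$$L_j=(1-T_{j+1})(1-T_{j+3})\cdots(1-T_{2n-j-1}).$$

\begin{thm}\label{thm:two}
With $n=d+1$,
$$ML(d;p,q)=\sum_{J\subset\{1,3,\ldots,2n-1\}}(-1)^{|J|}\ \Phi_{p,q}\big(L_{n-1}\cdots L_2L_1[z_J]\big).$$
\end{thm}

For $d=2$ and $p=q=1$ the operator is $(1-T_3)(1-T_2)(1-T_4)$. Its terms $1$, $-T_3$ and $-T_3T_2T_4$ contribute $4$, $4$ and $1$, and the other five contribute $0$. This recovers the nine solutions of \cite{HS}.

The theorem also covers two overlapping blocks. On the coordinates in $M_1\cap M_2$, equation (\ref{eq:score}) forces $K$ to agree with $N_0S_0^{-1}$, so this block of $K$ is invertible. The regression of these covariates on the others then splits off the likelihood and has one critical point. So they can be deleted without changing the ML-degree.

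The proof merges two flags into one by a block matrix, in the manner of Zelevinsky \cite{Zel}. The triangular array of operators resembles the involution pipe dreams of \cite{HMP}.

\begin{proof}
Two generic flags are opposite, so we take them to be the standard flag and its reverse. Let $\alpha$ be the product in Lemma \ref{lem:borel}, extended by zero to $\Sym^2V$. Its equivariant class for scaling with weight $t$ is a polynomial $P(t)$. Blowing up the origin and localizing gives
$$P(t)/t^D=\int_{\pp(\Sym^2V)}c_*(\alpha)/(t-h).$$
Hence $P(-1)=\E(\alpha)$.

Let $\hat K=\left(\begin{smallmatrix}K&I_n\\ I_n&0\end{smallmatrix}\right)$. The rank of its upper left $(n+i)\times(n+j)$ corner is $i+j$ plus the rank of the lower right $(n-i)\times(n-j)$ corner of $K$. Therefore $\alpha(K)=\Phi_{p,q}^{F_{\mathrm{id}}}(\hat K)$. At $K=0$, the tangent space of the Borel orbit of $\hat K$ consists of all symmetric matrices with zero upper left block. So the matrices $\hat K$ form a transversal slice. Specialize the weights to $x=(t/2,\ldots,t/2,-t/2,\ldots,-t/2)$, for which $\hat0$ is a fixed point. Then $P(t)/(1+t)^D$ is the restriction to $\hat 0$ of $c_*(\Phi_{p,q}^{F_{\mathrm{id}}})$, divided by the Chern class of the ambient tangent space.

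In the order $w=(1,n+1,2,n+2,\ldots,n,2n)$, the matrix $\hat0$ is a direct sum of $n$ hyperbolic planes. Use the coordinates (\ref{eq:chart}) with all $c_j$ near $1$. They show that the corresponding quotient for any $f^{F_w}$ is $(1+t)^{-n}\sum_Jt^{|J|}f(z_J)$. The $\binom n2$ transpositions that appear in $L_1,\ldots,L_{n-1}$ sort $w$, and each has $t_i=-t$. By Lemma \ref{lem:rec}, each contributes an operator $(1+tT_i)/(1+t)$. Since $n+\binom n2=D$, the denominators cancel in $P(t)$. Now set $t=-1$.
\end{proof}

For three single covariates, Lemma \ref{lem:borel} leads to a closed form.

\begin{thm}\label{thm:three}
For $d\geq3$ we have $ML(d;1,1,1)=16d^3-24d^2+28d-7$. In particular, the trivariate normal problem with at most one covariate missing from each case has ML-degree $293$.
\end{thm}

\begin{proof}
We have $\sigma_1(z)=1+2\sum_{j=1}^d(-1)^j\,1_{z(1)>j}$, and $z(1)>j$ is the linear condition $K(F_1,F_j)=0$ of codimension $j$. Expand the product in Lemma \ref{lem:borel} and apply (\ref{eq:crit}). We get a sum over subsets $A\subset\{1,2,3\}$ and integers $0\leq a_i\leq d-1$ for $i\in A$. The summand is $2^{|A|}$ times the number of critical points of $\ell_0$ on a linear space. This space is defined by requiring, for each $i\in A$, that $K_{ii}=0$ and that the rest of row $i$ satisfy $a_i$ generic linear equations.

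Write $K=\left(\begin{smallmatrix}P&\beta\\ \beta^t&C\end{smallmatrix}\right)$ with $P$ indexed by $A$. After a change of basis fixing the $e_i$ with $i\in A$, we have $S_0=S\oplus\mathrm{Id}$ with $S$ generic. The critical equations for $C$ force $P$ to be invertible. Eliminating $C$ leaves
$$N_0\log\det P-\tr(SP)-\tr(\beta^tP^{-1}\beta).$$
There is one critical point if $A=\emptyset$ and none if $|A|=1$.

If $A=\{1,2\}$, write $P_{12}=\tau$ and the rows of $\beta$ as $\tau b_1,\tau b_2$. The function becomes $2N_0\log\tau-2\tau(S_{12}+b_1\cdot b_2)$, with $b_i$ in a generic affine space of codimension $a_i$. It has one critical point if $a_1=a_2$ and none otherwise. So each $A$ of size two has $d$ critical points in all.

Now let $A=\{i,j,l\}=\{1,2,3\}$ and $g=d-1$. Write $P_{ij}=\tau_i\tau_j$ and the rows of $\beta$ as $\tau_ib_i$. This determines $(\tau,b)$ up to a common sign. The constraints become $B_ib_i=\lambda_i$, where $B_i$ is a generic $a_i\times(g-1)$ matrix and $\lambda_i$ is a vector of generic linear forms in $\tau_j,\tau_l$. Introduce Lagrange multipliers $v=(v_1,v_2,v_3)$ and eliminate $b$. This gives
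$$2N_0\log(\tau_1\tau_2\tau_3)-2\sum_{i<j}S_{ij}\tau_i\tau_j+v^t\Gamma v-2\,v\cdot\lambda,$$
where $\Gamma$ has zero diagonal blocks and off-diagonal blocks $B_iB_j^t$.

Block column $i$ of $\Gamma$ has rank at most $c_i=\min(a_i,\,g-1,\,a_j+a_l)$. We claim that a principal submatrix $\Gamma'$ with $c_i$ rows from block $i$ is invertible. The $c_i$ satisfy the triangle inequalities. If $c_1$ is the largest, then $(c_1,c_2,c_3)$ is a sum of $c_1\leq g-1$ vectors from the list $(1,1,1)$, $(1,1,0)$, $(1,0,1)$. Assign a different coordinate vector of $\cc^{g-1}$ to each summand, and use it as a row of the $B_i$ that the summand indicates. This specializes $\Gamma'$ to a direct sum of invertible matrices, proving the claim.

So $\ker\Gamma$ is a sum of subspaces of dimension $a_i-c_i$ in the three blocks. They act as Lagrange multipliers for $a_i-c_i$ generic linear conditions on $(\tau_j,\tau_l)$. Eliminating the rest of $v$ leaves $2N_0\log(\tau_1\tau_2\tau_3)-Q(\tau)$, where $Q$ is a quadratic form with generic off-diagonal coefficients. The coefficient of $\tau_i^2$ vanishes exactly when $(\Gamma')^{-1}$ is zero on the union of blocks $j$ and $l$. Since $\Gamma'$ is zero on block $i$ and $c_i\leq c_j+c_l$, this happens exactly when $c_i=c_j+c_l$. We then call $i$ \emph{tight}.

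We must count the zeros of $2\sum d\log\tau_i-3\,d\log Q$ on the linear subspace of $\pp^2$ cut out by the conditions, away from $\tau_1\tau_2\tau_3Q=0$. All residues are nonzero, including the residue $2+2-3$ over a coordinate point on the conic. As in Lemma \ref{lem:weights}, the count is a signed Euler characteristic. The subspace meets the torus in three cases.

{\em Case 1}. There are no conditions. The count is $4$ minus the number of tight indices. This case consists of the $g^3-3\binom{g+1}3$ triples in $[0,g-1]^3$ that satisfy the triangle inequalities. Each index is tight for $\binom{g+1}2$ of them.

{\em Case 2}. There is one condition, from block $i$. The count is $1$ if $i$ is tight and $2$ otherwise. Here $a_j,a_l\in[0,g-1]$ are arbitrary and $a_i=\min(g-1,a_j+a_l)+1$. Each $i$ contributes $2g^2-\binom{g+1}2$.

{\em Case 3}. There are two conditions, from different blocks $i$ and $j$. The count is $1$. This forces $a_i=a_j=g$ and $a_l\leq g-1$, so there are $3g$ triples.

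The three cases add up to $2g^3+3g^2+2g$. Hence
$$ML(d;1,1,1)=1+3\cdot4d+8(2g^3+3g^2+2g)=16d^3-24d^2+28d-7.\qedhere$$
\end{proof}

\end{document}
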